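# On the Rate of Convergence of the Lee–Seung Algorithm for Generic Positive Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lee–Seung algorithm computes least squares nonnegative matrix factorizations by alternating steps of the Image Space Reconstruction Algorithm (ISRA). Han, Han, Neumann, and Prasad analyzed the rate of ISRA and asked for a rigorous analysis of the Lee–Seung algorithm. We give one for the unmodified algorithm, for every inner dimension and every entrywise positive data matrix outside a proper algebraic set. From almost every positive starting point, the iterates converge linearly to a local minimizer at which strict complementarity holds. We determine the asymptotic rate, and show that it is not superlinear if the matrix has at least three rows and three columns. From every positive starting point, the objective value is within $O(1/k^2)$ of its limit after $k$ steps, and the rank-one terms converge either at least linearly or with an error that is $O(1/k)$ but not $o(1/k)$.

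*Mathematics subject classification:* 15A23, 65K10, 90C26, 37D10.

*Keywords and phrases:* nonnegative matrix factorization, multiplicative updates, rate of convergence, strict complementarity.

## 1. Introduction

Fix positive integers $m,n,r$ and a matrix $V\in\mathbb R^{m,n}$ with positive entries. The nonnegative matrix factorization problem is
$$\min f(W,H)=\tfrac12\|WH-V\|_F^2,\qquad W\in\mathbb R_+^{m,r},\ H\in\mathbb R_+^{r,n}.\tag{1.1}$$
From a positive pair $z^0=(W^0,H^0)$, the algorithm of Lee and Seung [13] computes
$$H^{k+1}=H^k\circ\frac{(W^k)^TV}{(W^k)^TW^kH^k},\qquad W^{k+1}=W^k\circ\frac{V(H^{k+1})^T}{W^kH^{k+1}(H^{k+1})^T},\tag{1.2}$$
where $\circ$ and the quotients are entrywise. We write $z^{k+1}=T(z^k)$.

Each half of (1.2) is a step of the ISRA method of Daube-Witherspoon and Muehllehner [4], whose convergence was established by Eggermont [6]. Han, Han, Neumann, and Prasad [10] proved that ISRA converges linearly if its limit satisfies strict complementarity and has a positive definite reduced Hessian, and sublinearly if strict complementarity fails. They predicted that (1.2) is no faster than linear, and they called for a rigorous analysis of its convergence and its rate.

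Most convergence theorems in this area concern altered algorithms. Lin [15], Gillis and Glineur [9], and Zhao and Tan [21] proved stationarity of limit points for safeguarded or regularized updates. Panageas, Skoulakis, Varvitsiotis, and Wang [19] showed that a different multiplicative method, with small steps, almost surely avoids limits that are not second-order stationary. For the original updates, Badeau, Bertin, and Vincent [3] studied local stability. None of these results gives a rate for (1.2) from a general starting point.

The hypotheses of [10] cannot simply be carried over. The reduced Hessian of (1.1) is never positive definite, because the factors can be rescaled. Nor does a generic choice of $V$ guarantee strict complementarity: if $r=n$, it fails at the global minimizer $(V,I)$ for every $V$. At such a point the Jacobian of $T$ need not have an eigenvalue outside the unit disk, so theorems on the avoidance of strict saddles [14] do not apply. Moreover, $T$ is nowhere locally invertible, and one must allow for rank-one terms of $WH$ that tend to zero.

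For all positive $V$ outside a proper algebraic set, we prove the following.

* From **every** positive starting point, the rank-one terms converge at least linearly or at the rate $1/k$. Strict complementarity decides between the two cases (Theorem 3.3).
* From **almost every** positive starting point, $z^k$ converges to a strictly complementary local minimizer. Its asymptotic rate is the number $\rho<1$ in (2.4), and $\rho>0$ if $m,n\ge3$ (Theorem 4.4).

The main step is to show that the iteration almost surely avoids the points at which strict complementarity fails.

Several of our tools have precedents. We use Łojasiewicz inequalities as in [1, 2]. Generic regularity of semialgebraic problems is studied by Drusvyatskiy, Ioffe, and Lewis [5], and generic linear convergence for least squares on smooth varieties by Hu and Ye [11]. Our error bound is in their spirit and is related to the strict Thom condition [12]. The use of volume in logarithmic coordinates to rule out attraction goes back to Eshel and Akin [7] for bimatrix games. A rate $1/k$ at degenerate limits also occurs for the Arimoto–Blahut algorithm, which solves a convex problem [18].

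Section 2 contains the facts about generic matrices and about the Jacobian of $T$. Sections 3 and 4 prove the two theorems, and Section 5 discusses their scope. Two standard facts from dynamics are collected in the Appendix.

## 2. Preliminaries

We regard $z=(W,H)$ as a vector with entries $z_j$, and put
$$X=WH,\qquad R=X-V,\qquad g=\nabla f=(RH^T,W^TR),\qquad d=(XH^T,W^TX).$$
A half step of (1.2) multiplies each updated entry by $1-g_j/d_j$. A point $z\ge0$ is a *KKT point* if $g\ge0$ and $z_jg_j=0$ for all $j$. *Strict complementarity* means that, in addition, $z_j+g_j>0$ for all $j$.

For $u=(u_W,u_H)$, define the linear map $J$ and the symmetric matrix $B$ by
$$Ju=u_WH+Wu_H,\qquad u^TBu=2\langle R,u_Wu_H\rangle .$$
Then $g=Bz$, and the Hessian of $f$ is $G=J^TJ+B$. If $u$ is supported on the support of $z$, the Cauchy–Schwarz inequality gives the bounds of [13]:
$$\|Wu_H\|^2\le\sum_{j\in H}\frac{d_j}{z_j}u_j^2,\qquad \|u_WH\|^2\le\sum_{j\in W}\frac{d_j}{z_j}u_j^2.\tag{2.1}$$
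The sums run over the positive entries of the indicated factor. Throughout, $c$ and $C$ are positive constants that may change from line to line.

The *terms* of $z$ are the matrices $X_a=w_ah_a^T$, where $w_a$ is column $a$ of $W$ and $h_a^T$ is row $a$ of $H$. Write $X_a=\sigma_ap_aq_a^T$, with $\sigma_a\ge0$ and probability vectors $p_a,q_a$. Let $\mathcal P$ be the set of all such tuples $\zeta=(\sigma_a,p_a,q_a)_{a\le r}$. For a matrix $S$, put
$$\Gamma_S(p,q)^2=\sum_ip_i(Sq)_i^2+\sum_jq_j(S^Tp)_j^2,\qquad \gamma(\zeta)^2=\sum_a\sigma_a\Gamma_R(p_a,q_a)^2 .$$
We call $\zeta$ *stationary* if $\gamma(\zeta)=0$. In that case
$$\sum_jX_{ij}R_{ij}=0\quad\text{for every } i.\tag{2.2}$$
Near a point $z$ with no zero term, $\gamma^2$ is comparable to $\sum_j z_jg_j^2$.

**Definition 2.1.** A positive matrix $V$ is *generic* if it has full rank and every stationary $\zeta^*$, with product $X^*$, satisfies the following.

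* **(G1)** There is a $C$ such that $\|X(\zeta)-X^*\|\le C\gamma(\zeta)$ for all $\zeta\in\mathcal P$ near $\zeta^*$.
* **(G2)** The ratio $X^*_{ij}/V_{ij}$ does not take a value greater than $1$ twice in any row or column.

Genericity is preserved by transposition. It also passes to smaller inner dimensions, as one sees by adding zero terms.

Under (G1) there are only finitely many stationary products. Indeed, (2.2) gives $\|X\|\le\|V\|$, so the stationary set is compact, and $X$ is locally constant on it.

**Lemma 2.2.** *The positive matrices that are not generic lie in a proper algebraic subset of $\mathbb R^{m,n}$.*

*Proof.* The sets on which (G1) and (G2) fail are semialgebraic, so it suffices to show that they have no interior. We use Puiseux's theorem with parameters [20] in the following form. If $\omega$ is a bounded semialgebraic map on $U\times(0,1)$, with $U$ open and nonempty, then $\omega(V,t^N)$ extends analytically to $U'\times(-\epsilon,\epsilon)$ for some integer $N\ge1$, some $\epsilon>0$, and some nonempty open $U'\subset U$.

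Suppose that (G1) fails on an open set. Semialgebraic choice gives stationary points $\zeta^*(V)$ and points $\zeta(V,t)$ within distance $t$ of them such that
$$\gamma(\zeta(V,t))<t\|Y(V,t)\|,\qquad Y=X(\zeta(V,t))-X(\zeta^*(V)).$$
Let $\omega(V,t)$ be the vector of square roots of the entries of $\zeta(V,t)$. After shrinking the open set and replacing $t$ by a power, $\omega$ is analytic at $t=0$. Write $Y=t^\kappa Y_0(V)+O(t^{\kappa+1})$ with $Y_0\not\equiv0$. Then $\gamma=O(t^{\kappa+1})$.

Regard $f$ as a polynomial in $(V,\omega)$. Differentiation gives $\|\nabla_\omega f\|\le C\gamma$ on bounded subsets of $\mathcal P$. Hence the analytic function
$$\psi(V,t)=f(V,\omega(V,t))-f(V,\omega(V,0))$$
satisfies $\partial_t\psi=O(t^{\kappa+1})$. It is therefore divisible by $t^{\kappa+2}$, and so is $\nabla_V\psi$. But the chain rule gives $\nabla_V\psi=-Y+O(\gamma)$. This forces $Y_0\equiv0$, a contradiction.

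Now suppose that (G2) fails on an open set. By cylindrical decomposition, over some smaller ball the stationary products form finitely many disjoint continuous branches, and one branch satisfies, say,
$$R_{ij}/X_{ij}=R_{i'j}/X_{i'j}>0$$
identically, for fixed $i\ne i'$ and $j$. Multiply row $i$ of every term by $s$, and row $i$ of $R$ by $1/s$. The new product $X_s$ is stationary for the matrix $X_s-R_s$. For $s$ near $1$ it lies on the same branch. However, the first ratio has been multiplied by $s^{-2}$ and the second is unchanged, a contradiction. □

**Lemma 2.3.** *For every matrix $S$ there is a $C$ such that $|p^TSq|\le C\,\Gamma_S(p,q)^{4/3}$ for all probability vectors $p,q$. The exponent can be replaced by $2$ near a pair $(p^*,q^*)$ at which $\Gamma_S=0$, $p^*+Sq^*>0$, and $q^*+S^Tp^*>0$.*

*Proof.* Suppose that $\mathcal I$ is a set of rows with
$$|(Sq)_i|\le\epsilon\quad(i\in\mathcal I),\qquad p_i\le\epsilon,\quad p_i|(Sq)_i|\le\epsilon^2\quad(i\notin\mathcal I),$$
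and that $\mathcal J$ is a set of columns with the corresponding property. Let $S_0=S_{\mathcal I\mathcal J}$. Both $S_0q_{\mathcal J}$ and $S_0^Tp_{\mathcal I}$ are $O(\epsilon)$. Using the pseudoinverse $S_0^+$, we get
$$p^TSq=p_{\mathcal I}^TS_0q_{\mathcal J}+O(\epsilon^2)=(S_0^Tp_{\mathcal I})^TS_0^+(S_0q_{\mathcal J})+O(\epsilon^2)=O(\epsilon^2).$$
For the first assertion, take $\mathcal I=\{i:p_i>|(Sq)_i|\}$, the analogous $\mathcal J$, and $\epsilon=\Gamma_S^{2/3}$. For the second, take the supports of $p^*,q^*$ and $\epsilon=C\Gamma_S$. □

Let $z^*$ be a stationary point with no zero term, and put
$$P=\{j:z_j^*>0\},\qquad Z=\{j\notin P:g_j(z^*)=0\}.$$
The *reduced Hessian* is $G_R=G_{PP}$. We regard $\mathcal T=\ker G_R$ as a space of vectors supported on $P$. An index $j\in Z$ is *flat* if $(Gv)_j=0$ for all $v\in\mathcal T$, and *steep* otherwise.

**Lemma 2.4.** *Let $V$ be generic and let $z^*$ be as above.*

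*(a) If $g_j(z^*)=0$, $u$ is supported on $P\cup\{j\}$, and $(Gu)_P=0$, then $Ju=0$ and $Gu=Bu$. In particular this holds for $u\in\mathcal T$.*

*(b) The points near $z^*$ with support $P$ and $g_P=0$ form an analytic manifold $\mathcal F$ on which $X=X^*$. At each of its points the tangent space is the kernel of the reduced Hessian.*

*(c) If $j$ is flat, then $g_j=0$ on $\mathcal F$. At each point of $\mathcal F$ there is a vector $u^j$, supported on $P\cup\{j\}$, with $u^j_j=1$ and $(Gu^j)_P=0$. For flat $i,j$, the number*
$$Q_{ij}=(Gu^j)_i=(u^i)^TGu^j=Q_{ji}$$
*vanishes whenever $i$ and $j$ belong to the same factor.*

*Proof.* (a) We may assume $u_j\ge0$. At $z^*+tu$ we have $\gamma=O(t^{3/2})$ as $t\downarrow0$, whereas $X-X^*=tJu+O(t^2)$. Apply (G1).

(b) Let $z$ be near $z^*$ and supported on $P$, and put $E=X-X^*$. With $B$ evaluated at $z^*$,
$$f(z)-f(z^*)=\tfrac12z^TBz+\tfrac12\|E\|^2,\qquad g(z)=Bz+O(\|E\|).$$
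By (G1), $E$ and $(Bz)_P$ are $O(\|g_P\|)$. Therefore $|f(z)-f(z^*)|\le C\|g_P\|^2$.

Such an inequality is known to imply the assertion [8], and the argument is short. Solve the components of $g_P=0$ orthogonal to $\mathcal T$ by the implicit function theorem. On the resulting manifold, $f-f(z^*)$ is an analytic function $F$ that vanishes to order at least three, and $\|g_P\|\le C\|\nabla F\|$. If $F$ had finite order $\nu\ge3$, we would get $t^\nu\le Ct^{2\nu-2}$ along some ray. So $F\equiv0$, and the manifold is $\mathcal F$. Its tangent spaces lie in the kernels of the reduced Hessians, which have dimension at most $\dim\mathcal T$. Finally, $X=X^*$ on $\mathcal F$ by (G1).

(c) The column $G_{Pj}$ is orthogonal to $\ker G_R$, so $u^j$ exists at $z^*$. By (a), $(Bu^j)_P=0$. Hence, for every $v$ supported on $P$,
$$(Bv)_P=0\quad\Longrightarrow\quad (Bv)_j=(u^j)^TBv=0.\tag{2.3}$$
On $\mathcal F$ the matrix $B$ is constant and $g=Bz$, so $g_j=0$ there. Thus $j$ is flat at every point of $\mathcal F$, and the same reasoning applies at each of them.

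Suppose that flat indices $i,j$ both belong to $W$, and let $v=(0,u^j_H)$. This vector is supported on $P$. The $W$-part of $Bv$ equals that of $Bu^j$, and its $H$-part is zero. Applying (2.3) to $i$ gives $Q_{ij}=(Bv)_i=0$. The other case is symmetric. □

Now let $z^*$ be a KKT point with no zero term. Then $d\ge d-g>0$ at $z^*$, so $T$ is analytic nearby. Write
$$G_R=G_0+L+L^T,\qquad D=\operatorname{diag}(d_j/z_j^*)_{j\in P},\qquad M=D+L,$$
where $L$ is the block with rows in $W$ and columns in $H$. By (2.1), $0\preceq G_0\preceq D$.

For $j\notin P$, row $j$ of $T'(z^*)$ is $(1-g_j/d_j)e_j^T$. The $P\times P$ block of $T'(z^*)$ is $I-M^{-1}G_R$, which fixes $\mathcal T$. Let $\rho_P$ be the spectral radius of the map that this block induces on $\mathbb R^P/\mathcal T$. The analogue of the rate in [10, (3.22)] is
$$\rho(z^*)=\max\Big\{\rho_P,\ \max_{j\notin P}\big(1-g_j/d_j\big)\Big\}.\tag{2.4}$$

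**Lemma 2.5.** *Let $V$ be generic and let $z^*$ be a KKT point with no zero term.*

*(a) If $G_R$ has a negative eigenvalue, then $\rho_P>1$. If $G_R\succeq0$, then $\rho_P<1$.*

*(b) If $G_R\succeq0$ and $m,n\ge3$, then $\rho(z^*)>0$.*

*Proof.* (a) Put $\phi(u)=u^TG_Ru$ and $u'=u-M^{-1}G_Ru$. The Ostrowski–Reich identity gives
$$\phi(u')=\phi(u)-(u'-u)^T(2D-G_0)(u'-u)\le\phi(u)-c|\phi(u)|.$$
So negative values of $\phi$ grow geometrically in modulus. If $G_R\succeq0$, then $\sqrt\phi$ is a norm on the quotient, and the induced map contracts it.

(b) This is clear if $z^*$ has a zero entry, so let $z^*>0$. For $r=1$ the iteration is the power method for $VV^T$, up to normalization. Its Jacobian has the eigenvalue $(s_2/s_1)^2\in(0,1)$, where $s_1,s_2$ are the two largest singular values of $V$.

Let $r\ge2$. Suppose that $W$ and $H$ both have rank one, with $w_2=\alpha w_1$ and $h_2=\beta h_1$. The variation
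$$(\delta w_1,\delta w_2,\delta h_1,\delta h_2)=(\beta\xi,-\xi,\alpha\eta,-\eta)$$
has $Ju=0$ and $u^TGu=2(1+\alpha\beta)\xi^TR\eta$. Since $R\ne0$, this can be negative, which is impossible. Thus one factor has rank at least two, and Lemma 2.4(a) gives
$$\operatorname{rank}G\ge\operatorname{rank}J=mn-(m-\operatorname{rank}W)(n-\operatorname{rank}H)>m+n.$$

Consider the symmetric matrices $\Phi(s)=(s^2-1)D+G_0+s(L+L^T)$. The matrix $\Phi(1)=G$ has more than $m+n$ positive eigenvalues. The matrix $-\Phi(0)$ is a direct sum of $m+n$ irreducible singular M-matrices, so it is positive semidefinite of nullity $m+n$. Hence $\Phi(s)$ is singular for some $s\in(0,1)$. It is diagonally similar to $(s^2-1)M+G$, so $s^2$ is an eigenvalue of $I-M^{-1}G$. □

## 3. Rate of Convergence from an Arbitrary Starting Point

In this section $V$ is generic and $z^0>0$. We put $z^{k+1/2}=(W^k,H^{k+1})$, let $t$ range over multiples of $1/2$, and write
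$$\Delta_t=f(z^t)-f(z^{t+1}),\qquad \gamma_t=\gamma(\zeta^t).$$
We shall use twice that, for a nonnegative sequence,
$$A_k-A_{k+1}\ge cA_k^{3/2}\quad\Longrightarrow\quad A_k=O(k^{-2}),\qquad\sum_{l\ge k}\sqrt{A_l-A_{l+1}}=O(k^{-1/2}).\tag{3.1}$$
The first bound holds because $A_k^{-1/2}$ increases by at least $c/2$ per step. The second follows by the Cauchy–Schwarz inequality on dyadic blocks.

**Lemma 3.1.** *The sequence $\zeta^t$ converges to a stationary point $\zeta^*$. Let $X^*,R^*,f^*$ be the corresponding values, and put $E^t=X^t-X^*$.*

*(a) We have*
$$f(z^t)-f^*=O(t^{-2}),\qquad \|E^t\|+\gamma_t=O(\sqrt{\Delta_t}),\qquad\sum_{s\ge t}\sqrt{\Delta_s}=O(t^{-1/2}).$$
*The half step at time $t$ moves each term by $O(\sqrt{\Delta_t})$.*

*(b) For each $a$ there is a $\tau_a\ge1$ such that $\tau_a^{2t}\sigma_a^t$ has a positive limit, and $S=X^*-\tau_aV$ satisfies*
$$Sq_a^*\ge0,\qquad S^Tp_a^*\ge0,\qquad (p_a^*)^TSq_a^*=0.\tag{3.2}$$

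*(c) Say that term $a$ survives if $\tau_a=1$ and dies otherwise. The vectors $w_a,h_a$ of the surviving terms converge to a KKT point $z^*$, with no zero term, of the problem with that many terms. The square roots of their entries move by $O(\sqrt{\Delta_t})$ per half step.*

*Proof.* We write out the updates of $H$. Those of $W$ are symmetric.

*Step 1: descent.* By (2.1), the half step decreases $f$ by at least one half of
$$\sum_{j\in H}\frac{z_jg_j^2}{d_j}=\sum_{a,j}\sigma_aq_{aj}\frac{(R^Tp_a)_j^2}{(X^Tp_a)_j}.\tag{3.3}$$
In particular $X^t$ and $\zeta^t$ are bounded, and the part of $\gamma_t^2$ weighted by the $q_a$ is $O(\Delta_t)$.

Put $\omega_a=\sqrt{\sigma_aq_a}$, entrywise. Since $(V^Tp_a)_j\ge\min_{i,j} V_{ij}$, the squared change of $\omega_{aj}$ is at most a constant times the corresponding summand of (3.3). So $\omega_a$, and with it each term, moves by $O(\sqrt{\Delta_t})$.

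The square root of the other part of $\gamma^2$ is Lipschitz in $(R,\omega)$, because $\sqrt{\sigma_a}\,q_a=(\omega_a\circ\omega_a)/\|\omega_a\|$. At time $t+1/2$ it is $O(\sqrt{\Delta_t})$, by the next half step. Hence $\gamma_t=O(\sqrt{\Delta_t})$.

*Step 2: the products.* All accumulation points of $\zeta^t$ are stationary. There are finitely many stationary products and the increments of $X^t$ tend to zero, so $X^t$ converges to one of them, $X^*$. Compactness and (G1) give $\|E^t\|\le C\gamma_t$ for large $t$. Thus $\sqrt{\sigma_a}\,\Gamma_{R^*}(p_a,q_a)\le C\gamma_t$. By (2.2),
$$f(z^t)-f^*=\sum_a\sigma_a\,p_a^TR^*q_a+\tfrac12\|E^t\|^2.\tag{3.4}$$
Lemma 2.3 bounds this by $C\gamma_t^{4/3}\le C\Delta_t^{2/3}$. Now (3.1) proves (a). In particular $\sum_t\|E^t\|<\infty$.

*Step 3: a single term.* Fix $a$ and omit it from the notation. Put
$$s_j=\frac{(X^Tp)_j}{(V^Tp)_j},\qquad \pi_j=\frac{q_j(V^Tp)_j}{p^TVq},\qquad \bar s=\Big(\sum_j\frac{\pi_j}{s_j}\Big)^{-1},$$
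$$\eta=\sum_j\pi_js_j-\bar s=\sum_j\pi_j\frac{(s_j-\bar s)^2}{s_j}.$$
The half step divides $\langle X_a,V\rangle$ by $\bar s$ and replaces $\pi_j$ by $\pi_j'=\pi_j\bar s/s_j$. It follows that $\|\sqrt{\pi'}-\sqrt\pi\|^2\le\eta/\bar s$.

Define $s_j^*$ like $s_j$, with $X^*$ in place of $X$, and let $\tau^t=p^TX^*q/p^TVq=\sum_j\pi_js_j^*$. Then $s^*-s=O(\|E^t\|)$ and
$$\tau^{t+1/2}-\tau^t=-\eta_t+\sum_j(\pi_j'-\pi_j)(s_j^*-s_j),\qquad \bar s_t=\tau^{t+1/2}+O(\|E^t\|).\tag{3.5}$$
The errors are summable and $\tau^t\ge0$, so $\tau^t$ and $\bar s_t$ have a common limit $\tau$. Since $\langle X_a,V\rangle$ is bounded, $\tau\ge1$. For large $t$, therefore, $\sqrt\pi$ and $\sqrt q$ move by $O(\sqrt{\eta_t})$, and (3.5) improves to
$$\tau^{t+1/2}-\tau^t\le-\tfrac12\eta_t+C\|E^t\|^2.\tag{3.6}$$

Put $S=X^*-\tau V$ and $\Lambda_t=\eta_t+\eta_{t+1/2}+\Delta_t$. We have $(S^Tp)_j=(V^Tp)_j(s_j^*-\tau)$, and the $s_j$ are bounded above. Treating the two parts of $\Gamma_S$ as in Step 1, we get
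$$\Gamma_S(p^t,q^t)\le C\big(\sqrt{\Lambda_t}+|\tau^t-\tau|\big).$$
Since $\tau^t-\tau=p^TSq/p^TVq$ tends to zero, Lemma 2.3 yields $|\tau^t-\tau|\le C\Lambda_t^{2/3}$ for large $t$.

For a large constant $C_1$, let $A_t=\tau^t-\tau+C_1(f(z^t)-f^*)$. By (3.6), $A_t-A_{t+1}\ge\Lambda_t/2$ for large $t$. As $A_t\to0$, we have $0\le A_t\le C\Lambda_t^{2/3}$, and (3.1) applies. Thus $\sum_t\sqrt{\eta_t}<\infty$, so $p$ and $q$ converge. Also $\tau^t-\tau=O(t^{-2})$, so $\sum_t|\bar s_t-\tau|<\infty$. Hence $\tau^{2t}\sigma^t$ has a positive limit.

The positive, convergent sequence $q_j$ is multiplied at each update by $(1+o(1))\tau/s_j$. Therefore $\lim s_j\ge\tau$, with equality if $q_j^*>0$. This proves (3.2).

*Step 4: the factors.* If the term survives, then $\log\sigma_a$ moves by $O(\sqrt{\Delta_t})$. In each half step one of $\|w_a\|_1,\|h_a\|_1$ is fixed, and the other changes by the same factor as $\sigma_a$. So both have positive limits. Assertion (c) now follows from Step 1 and from (3.2) with $S=R^*$. □

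We measure the error in a way that does not depend on the scaling of the factors:
$$\operatorname{err}_k=\sum_{a=1}^r\|X_a^k-X_a^*\|.$$

### 3.1. When Strict Complementarity Holds

Suppose that the point $z^*$ of Lemma 3.1(c) is strictly complementary. The second part of Lemma 2.3 shows that each surviving term contributes $O(\gamma_t^2)$ to (3.4). For a dying term,
$$\Gamma_{R^*}(p_a,q_a)\ge p_a^TR^*q_a\longrightarrow(\tau_a-1)(p_a^*)^TVq_a^*>0,$$
so $\sigma_a=O(\gamma_t^2)$. Consequently $f(z^t)-f^*\le C\Delta_t$. The gap therefore decays geometrically, and by Lemma 3.1(a) so does $\operatorname{err}_k$.

### 3.2. When Strict Complementarity Fails

Lemma 3.1 gives only $\operatorname{err}_k=O(k^{-1/2})$. The correct order comes from a discrete maximum principle.

**Lemma 3.2.** *Let $c_j$ be finitely many vectors in a Euclidean space, and let $\kappa_j>0$ and $x_j^k>0$. Suppose that $y_k\to0$ and*
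$$y_{k+1}-y_k=-\sum_jx_j^kc_j,\qquad \log\frac{x_j^k}{x_j^{k-1}}=-\kappa_j\,c_j\cdot y_k+O(1/k).$$
*Then $y_k=O(1/k)$.*

*Proof.* There is a $K$ such that $k^3x_j^k-(k-1)^3x_j^{k-1}$ and $c_j\cdot y_k$ have opposite signs whenever $|c_j\cdot y_k|>K/k$.

For each subspace $U$ spanned by some of the $c_j$, including $U=0$, let $\Pi_U$ be the orthogonal projection onto $U^\perp$. With constants $0=K_0<K_1<\cdots$ to be chosen, put
$$\nu_k=\max_U\big(\|\Pi_Uy_k\|^2+K_{\dim U}^2/k^2\big)^{1/2}.$$
Fix $k$ and a maximizing $U$, of dimension $i$. Let $c_j\notin U$. Comparison with the subspaces $0$ and $U+\mathbb Rc_j$ gives
$$\|y_k-\Pi_Uy_k\|\le\frac{K_i}{k},\qquad |c_j\cdot\Pi_Uy_k|\ge\|\Pi_Uc_j\|\frac{(K_{i+1}^2-K_i^2)^{1/2}}{k}.$$
Choose each $K_{i+1}$ sufficiently large in terms of $K_i$, $K$, and the vectors $c_j$. Then $|c_j\cdot y_k|>K/k$, and $c_j\cdot y_k$ has the sign of $c_j\cdot\Pi_Uy_k$.

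Define $(\mathcal L\nu)_k=k^3(\nu_{k+1}-\nu_k)-(k-1)^3(\nu_k-\nu_{k-1})$. If $\nu_k=0$, this is nonnegative. Otherwise put $\xi=\Pi_Uy_k/\nu_k$ and $\beta=K_i/(k\nu_k)\le1$. Then $\nu_l\ge\xi\cdot y_l+\beta K_i/l$ for all $l$, with equality at $l=k$. Since $\mathcal L$ maps the sequence $1/l$ to a bounded sequence,
$$(\mathcal L\nu)_k\ge-\sum_{c_j\notin U}(\xi\cdot c_j)\big(k^3x_j^k-(k-1)^3x_j^{k-1}\big)-C\ge-C.$$
Summation gives $\nu_{k+1}-\nu_k\ge-C/k^2$. As $\nu_k\to0$, we obtain $\|y_k\|\le\nu_k\le C/k$. □

**Theorem 3.3.** *Let $V$ be a generic positive matrix and let $z^0>0$. Then the terms generated by (1.2) converge, and $f(z^k)-f^*=O(k^{-2})$. Let $z^*$ be the limit of the factors of the surviving terms.*

*(i) If strict complementarity holds at $z^*$, then $\operatorname{err}_k=O(\lambda^k)$ for some $\lambda<1$.*

*(ii) Otherwise $0<\limsup_{k\to\infty}k\operatorname{err}_k<\infty$, and the surviving factors are within $O(1/k)$ of $z^*$.*

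*Proof.* Only (ii) remains. Let $z^k$ now denote the surviving factors, and put $u^k=z^k-z^*$ and $x^k=z_Z^k$. The dying terms and the entries outside $P\cup Z$ decay geometrically. By Lemma 3.1,
$$\|u^k\|+\sum_{l\ge k}\big(\|u^{l+1}-u^l\|+\|E^l\|+\|E^{l+1/2}\|\big)=O(k^{-1/2}),\tag{3.7}$$
while $x^k$, $u^{k+1}-u^k$, and $g_P$ are $O(1/k)$. Taylor expansion gives $G_Ru_P^k=O(1/k)$. Hence $u^k$ is within $O(1/k)$ of $\mathcal T$.

For $v\in\mathcal T$ and any $u$, define
$$[v,u]=v_P^TDu_P-\langle W^*v_H,W^*u_H\rangle.$$
By Lemma 2.4(a), $v_WH^*=-W^*v_H$. Thus $\|W^*v_H\|^2\le\frac12v_P^TDv_P$ by (2.1), and $[\cdot,\cdot]$ is an inner product on $\mathcal T$.

Let $\hat g$ consist of the partial gradients used in the two halves of step $k$. The update rule gives
$$\hat g_P=-D(u^{k+1}-u^k)_P+O(k^{-1/2}\|u^{k+1}-u^k\|).$$
On the other hand, for $v\in\mathcal T$,
$$v^T\hat g=v^TBz^{k+1/2}+\langle E^k,W^kv_H\rangle+\langle E^{k+1/2},v_WH^{k+1}\rangle,$$
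with $B$ evaluated at $z^*$. Here $Bv=Gv$ vanishes on $P$. In the last two summands, replace $W^k,H^{k+1}$ by their limits and use $v_WH^*=-W^*v_H$. Then replace $E^{k+1/2}-E^k$ by $W^*(u^{k+1}-u^k)_H$. We obtain
$$[v,u^k-u^{k+1}]=\sum_{j\in Z}(Gv)_jx_j^{k+1/2}+\epsilon_k,$$
where $\sum_{l\ge k}|\epsilon_l|=O(1/k)$ by (3.7).

Define $c_j\in\mathcal T$ by $[c_j,v]=(Gv)_j$ for $v\in\mathcal T$. Sum the last identity from $k$ to infinity. According to the factor containing $j$, $x_j^{l+1/2}$ is either always $x_j^l$ or always $x_j^{l+1}$, and this shift costs $O(1/k)$. It follows that the series below converges and that
$$u^k=y_k+O(1/k),\qquad y_k=\sum_{l\ge k}\sum_{j\in Z}x_j^lc_j.$$
The update of an entry $j\in Z$ gives
$$\log(x_j^k/x_j^{k-1})=-(Gu^k)_j/d_j(z^*)+O(1/k)=-[c_j,y_k]/d_j(z^*)+O(1/k).$$
By Lemma 3.2, $u^k=O(1/k)$, and hence $\operatorname{err}_k=O(1/k)$.

Finally, for $j\in Z$ the factor $1-g_j/d_j$ is a smooth function of $X$ and of the surviving terms, with limit $1$. If $\operatorname{err}_k=o(1/k)$, this factor is $1+o(1/k)$, so $x_j^k=k^{o(1)}$. This contradicts $x_j^k=O(1/k)$. □

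## 4. Rate of Convergence from Almost Every Starting Point

The matrix $V$ remains generic, and *null* means of Lebesgue measure zero. We assume $m\le n$ until the last step of the proof of Theorem 4.4. The first lemma compensates for the singularity of $T$.

**Lemma 4.1.** *Let $\mathcal B$ be a Borel set of positive starting points such that $z\in\mathcal B$ if and only if $T(z)\in\mathcal B$. Suppose that every orbit from $\mathcal B$ eventually stays in one of countably many open sets $U$. If each set*
$$\mathcal B_U=\{z\in\mathcal B:T^k(z)\in U\text{ for all }k\ge0\}$$
*is null, then $\mathcal B$ is null.*

*Proof.* Let $[H]$ be the class of $H$ under positive scalings of its columns. The value $T(W,H)$ depends only on $(W,[H])$. So $T$ induces an analytic map $\bar T$ on the connected manifold of these pairs.

Use coordinates $\xi$ defined by $H_{aj}/H_{1j}=\epsilon\xi_{aj}$ for $a\ge2$. In these coordinates $\bar T$ extends analytically to $\epsilon=0$, where it takes the form
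$$w_1'=\frac{\|w_1\|^2}{\|V^Tw_1\|^2}VV^Tw_1,\qquad \xi_a'=\xi_a\circ\alpha(w_1,w_a),\qquad w_a'=w_a\circ\beta(w_1,\xi_a'),$$
with positive vector functions $\alpha,\beta$. This is a local diffeomorphism, because $VV^T$ is invertible. Hence the Jacobian determinant of $\bar T$ is not identically zero, and preimages of null sets under $\bar T$ are null.

If $z^k\in\mathcal B_U$, then every point of $U$ in the class of $z^k$ lies in $\mathcal B_U$. So this class meets $\mathcal B_U$ in a set of positive measure within the class. By Fubini's theorem, such classes form a null set $\mathcal N_U$. The class of each point of $\mathcal B$ lies in one of the null sets $\bar T^{-k}(\mathcal N_U)$. □

In each application we find a suitable neighborhood of every possible limit. Countably many of them suffice, by Lindelöf's theorem.

**Lemma 4.2.** *For almost every $z^0>0$, no term dies and the reduced Hessian at the limit is positive semidefinite.*

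*Proof.* The map $T$ induces a map of the variables $\zeta$. By (3.2), its denominators are positive at any limit $\zeta^*$. It is therefore analytic near $\zeta^*$ in the affine hull of $\mathcal P$.

Suppose that term $a$ dies. Let $\mathcal I,\mathcal J$ be the supports of $p_a^*,q_a^*$, and let $S_0=(X^*-\tau_aV)_{\mathcal I\mathcal J}$. If $\mathcal I=\{i\}$, then (3.2) gives $X^*_{ij}>V_{ij}$ for every $j$, contrary to (2.2). Thus $|\mathcal I|\ge2$, and (G2) implies $S_0\ne0$.

We now use the instability of mixed equilibria familiar from coordination games [17]. Vary only $p_a,q_a$, within their supports, and keep $\sigma_a=0$. This defines an invariant set. On it the linearized map, before normalization, is
$$\delta q'=\delta q-D_2S_0^T\delta p,\qquad \delta p'=\delta p-D_1S_0\delta q',$$
with positive diagonal matrices $D_1,D_2$. A positive singular value $s$ of $D_1^{1/2}S_0D_2^{1/2}$ yields the block
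$$\begin{pmatrix}1&-s\\-s&1+s^2\end{pmatrix},$$
which has an eigenvalue greater than $1$. Normalization removes only the two scaling directions, whose eigenvalue is $1$.

By Lemma 6.1(a) with $\beta=1$, the points whose orbits stay near $\zeta^*$ form a null set. Since $z\mapsto\zeta$ is a submersion, Lemma 4.1 shows that almost surely no term dies. The second assertion follows in the same way from Lemma 2.5(a). □

The next lemma treats the limits that linearization cannot exclude.

**Lemma 4.3.** *The positive starting points for which no term dies, and whose limit has $G_R\succeq0$ but violates strict complementarity, form a null set.*

*Proof.* Fix $P$ and $Z\ne\emptyset$, and consider only limits with these index sets. By Lemma 4.1, it suffices to treat orbits that stay in a small neighborhood of one such limit $z^*$.

*Step 1: reduction to a center manifold.* By Lemma 2.5, $T'(z^*)$ has the eigenvalue $1$ with multiplicity $|Z|+\dim\mathcal T$, and its other eigenvalues lie in the open unit disk. The generalized eigenspace for $1$ is supported on $P\cup Z$ and projects onto $\mathbb R^Z$.

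Let $\mathcal C$ be the manifold of Lemma 6.2. It contains $\mathcal F$, which consists of fixed points. We may therefore choose coordinates $(x,y)$ on $\mathcal C$ with $x=z_Z$ and $\mathcal F=\{x=0\}$. On $\mathcal C$, the map $T$ is a local diffeomorphism of the form
$$x_j'=x_je^{\varphi_j(x,y)},\qquad y'=y+\psi(x,y),\qquad \psi(0,y)=0.$$
Put $b_j(y)=\partial_{x_j}\psi(0,y)$, and put $\theta_j=\log x_j$ when $x>0$.

The projection of an orbit under consideration is an orbit in $\mathcal C$ at a geometrically decreasing distance from it. The entries $z_j^k$, $j\in Z$, decay more slowly than any geometric sequence. So the projected orbit has $x>0$ eventually, and hence always.

Since the projection is a submersion, Theorem 3.3(ii) reduces the lemma to the following assertion. For each $K$, let $\mathcal A$ be the set of points with $x>0$ and $\|\theta\|\le K$ whose orbits stay in a fixed small compact part of the chart and satisfy
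$$\|x^k\|+\|y^k-y^\infty\|\le K/k\quad(k\ge1)\tag{4.1}$$
for some $y^\infty$ with $\varphi(0,y^\infty)=0$. Then $\mathcal A$ is null in $\mathcal C$.

Uniformly on $\mathcal A$, (4.1) gives
$$\theta^{k+1}-\theta^k=O(1/k),\qquad \theta^k=O(\log k).\tag{4.2}$$

*Step 2: the coefficients.* Let $j$ be flat. At each point of $\mathcal F$, the vector $u^j$ of Lemma 2.4(c) is fixed by the derivatives of both half steps. It is therefore tangent to $\mathcal C$, with $x$-component $e_j$. It follows that, for flat $i,j$,
$$\varphi_j(0,y)=0,\qquad b_j(y)=0,\qquad \partial_{x_j}\varphi_i(0,y)=-Q_{ij}/d_i.\tag{4.3}$$

Let $j$ be steep, and let $u$ be the tangent vector at $z^*$ with coordinates $(e_j,0)$. Then $b=T'(z^*)u-u\in\mathcal T$ represents $b_j$, and the linearized update reads $Mb_P=-(Gu)_P$. If $b=0$, then $(Gv)_j=u^TGv=0$ for all $v\in\mathcal T$, contrary to steepness. Hence
$$-(Gb)_j=b_P^TMb_P=\tfrac12b_P^T(2D-G_0)b_P>0.$$
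On $\mathcal F$ we have $\varphi_j=\log(1-g_j/d_j)$. Thus, in a small enough chart,
$$\nabla_y\varphi_j(0,y)\cdot b_j(y)\ge c>0\qquad(j\text{ steep}).\tag{4.4}$$

*Step 3: volume.* Let $\mu=d\theta\,dy$. The Jacobian determinant of $T$ with respect to $\mu$ is
$$\mathcal D(x,y)=\det\begin{pmatrix}I+\varphi_x\operatorname{diag}(x)&\varphi_y\\ \psi_x\operatorname{diag}(x)&I+\psi_y\end{pmatrix}.$$
It equals $1$ at $x=0$. For flat $j$, (4.3) and $Q_{jj}=0$ give $\mathcal D(te_j,y)=1+O(t^2)$. Let $\ell$ be the largest steep coordinate of $x$, with $\ell=0$ if there is none. Then
$$|\log\mathcal D|\le C(\ell+\|x\|^2).\tag{4.5}$$
By (4.1), the Jacobian of $T^k$ is at least $k^{-C}$ on $\mathcal A$, for $k\ge2$. On any subset where $\sum_k\ell_k$ is bounded, it is bounded below by a positive constant. We distinguish three cases.

*Case 1: all indices in $Z$ are flat.* Define
$$\mathcal H(x,y)=\sum_{j\in Z}\pm\,d_j(0,y)\,x_j,$$
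with plus signs for entries of $W$ and minus signs for entries of $H$. By (4.3), $y'-y=O(\|x\|^2)$ and
$$\mathcal H(x',y')-\mathcal H(x,y)=-\sum_j\pm\,x_j\sum_iQ_{ji}x_i+O(\|x\|^3).$$
The double sum vanishes, since $Q$ is symmetric and couples only entries of different factors. As $\mathcal H\to0$ along the orbit, $\mathcal H(x^k,y^k)=O(k^{-2})$.

Also $\varphi=O(\|x\|)$, so $1/\|x^k\|$ has bounded increments and $\|x^k\|\ge c/k$. Thus some $x_j$ is at least $c/k$. With all other coordinates fixed, the bound on $\mathcal H$ confines $\theta_j$ to an interval of length $O(1/k)$. Together with (4.2), this gives
$$c\,\mu(\mathcal A)\le\mu(T^k\mathcal A)\le C(\log k)^{|Z|}/k\longrightarrow0.$$

*Case 2: some index $j$ is steep, and $\ell_k\le k^{-3/2}$ for all $k\ge k_0$.* For fixed $k_0$, the Jacobians of $T^k$ are bounded below on this part of $\mathcal A$. Its image under $T^k$ lies in
$$\{\|\theta\|\le C\log k,\ \ |\varphi_j(0,y)|\le C/k\}.$$
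By (4.4), $\nabla_y\varphi_j\ne0$, so this set has measure $O((\log k)^{|Z|}/k)$. Hence this part of $\mathcal A$ is null for every $k_0$.

*Case 3: $\ell_k>k^{-3/2}$ infinitely often.* Let $\mathcal A_k\subset\mathcal A$ be the set on which $\ell_k>k^{-3/2}$. We claim that, for large $k$,
$$\mu(T^k\mathcal A_k)\le k^C\exp(-ck^{1/8}).\tag{4.6}$$
The lower bound $k^{-C}$ for the Jacobian then gives $\sum_k\mu(\mathcal A_k)<\infty$, and the Borel–Cantelli lemma finishes the proof.

Take $(\bar\theta,\bar y)\in T^k\mathcal A_k$, with corresponding values $\bar x$ and $\bar\ell$. Put $h=\bar\ell^{1/2}$, so that $k^{-3/4}\le h\le Ck^{-1/2}$. Use the coordinates $(\theta-\bar\theta,(y-\bar y)/h)$, and let $\Omega$ be the ball of radius $k^{-1/16}$ about their origin. On $\Omega$ we have $x_j=(1+o(1))\bar x_j=O(1/k)$. In these coordinates,
$$T'=I+hA+o(h)\ \text{ on }\Omega,\qquad A=\begin{pmatrix}0&\varphi_y(0,\bar y)\\ \big((\bar x_j/\bar\ell)\,b_j(\bar y)\big)_{j\in Z}&0\end{pmatrix},$$
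uniformly in the chosen point. Indeed, the diagonal blocks of $T'-I$ are $O(1/k)=o(h)$, and the upper right block is $h\varphi_y$. Column $j$ of the lower left block is $h^{-1}x_j(b_j(y)+O(1/k))$, where $h^{-1}k^{-2}=o(h)$ and $b_j\equiv0$ for flat $j$.

These matrices $A$ lie in a compact set of matrices of the same block form on which $\operatorname{tr}A^2>0$, by (4.4). The spectrum of each is symmetric about $0$ and is not purely imaginary. So each has an eigenvalue with positive real part.

Consider the points of $T^k\mathcal A_k$ within distance $1/k$ of $(\bar\theta,\bar y)$ in the unscaled coordinates $(\theta,y)$. During the next $\lfloor k^{7/8}\rfloor$ steps, $\theta$ changes by $O(k^{-1/8})$ and $y/h$ changes by $O(k^{-1/4})$, by (4.1) and (4.2). These points thus remain in $\Omega$. By Lemma 6.1(b), their measure is at most
$$C\exp(-chk^{7/8})\le C\exp(-ck^{1/8}).$$
Since $T^k\mathcal A_k$ has diameter $O(\log k)$, it is covered by polynomially many such balls of radius $1/k$. This proves (4.6). □

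We come to the main result.

**Theorem 4.4.** *Let $m,n,r$ be arbitrary and let $V$ be a generic positive matrix. For almost every positive starting point, the Lee–Seung iterates $z^k=(W^k,H^k)$ converge to a local minimizer $z^*$ of (1.1) that has no zero term and satisfies strict complementarity. Moreover,*
$$\limsup_{k\to\infty}\|z^k-z^*\|^{1/k}=\rho(z^*)<1,$$
*with $\rho$ given by (2.4). If $m,n\ge3$, then $\rho(z^*)>0$, so the convergence is linear and not superlinear.*

*Proof.* First let $m\le n$. By Lemmas 3.1, 4.2, and 4.3, almost every orbit converges to a strictly complementary KKT point $z^*$ with no zero term and $G_R\succeq0$. The bounds on $\rho(z^*)$ follow from Lemma 2.5.

On the face with support $P$, the function $f$ is constant and critical along $\mathcal F$, and its Hessian is positive definite transversally to $\mathcal F$. So $z^*$ is a local minimizer on that face. Since $g_j>0$ near $z^*$ for $j\notin P$, it is a local minimizer of (1.1).

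Now $\mathcal C=\mathcal F$ near $z^*$ in Lemma 6.2. Complete the projection onto $\mathcal F$ to $C^1$ coordinates $(y,s)$ with $\mathcal F=\{s=0\}$. Then
$$T(y,s)=(y,T_y(s)),\qquad T_y(0)=0,$$
and $T_y'(0)$ has spectral radius $\rho(y)$. This shows that the upper limit is at most $\rho(z^*)$.

If it is smaller, there is a rational $\beta$ with $0<\beta<\rho(z^*)$ and $\|z^k-z^*\|=O(\beta^k)$. Fix $\beta$. By Lemma 6.1(a), the points near $z^*$ whose orbits stay nearby and converge this fast form a null set in each fiber $y=\text{const}$. Fubini's theorem and Lemma 4.1 show that the corresponding starting points form a null set.

Finally let $m>n$. The pairs $((H^{k+1})^T,(W^k)^T)$ form a Lee–Seung sequence for $V^T$. The conclusions therefore hold unless $(H^1,[W^0])$ lies in a null set, where $[W]$ is the class of $W$ under row scalings. The number $\rho$ is the same for both sequences, because interchanging the Jacobians of the two half steps preserves the spectrum of their product.

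It remains to check that the analytic map $z^0\mapsto(H^1,[W^0])$ is a submersion somewhere. Write $w_a=\epsilon\xi_a\circ w_1$ for $a\ge2$. At $\epsilon=0$ the map preserves $\xi$ and gives $h_1'=V^Tw_1/\|w_1\|^2$. For $a\ge2$ it multiplies $h_a$ entrywise by a positive function of $(w_1,\xi_a,h_1)$. Since $V$ has rank $n$, this is a submersion, and it remains one for small $\epsilon>0$. □

## 5. Final Remarks

For generic positive data, Theorem 4.4 supplies the analysis requested in [10]. Strict complementarity, a hypothesis there, is here a conclusion for almost every starting point. Positive definiteness of the reduced Hessian is replaced by positive definiteness transversally to a manifold of minimizers, and this too is a conclusion. By Lemma 2.2 and Fubini's theorem, the result holds with probability one whenever the positive triple $(V,W^0,H^0)$ is drawn from a distribution with a density.

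The rates are asymptotic. We give no bound on the time spent near saddle points. The number $\rho(z^*)$ can be close to $1$, as (2.4) shows when a Lagrange multiplier is small. We also do not assert that case (ii) of Theorem 3.3 occurs for any particular $V$.

Nongeneric matrices and matrices with zero entries are not covered. It would be useful to know whether Theorem 4.4 remains true for matrices that are generic within a prescribed zero pattern.

## 6. Appendix

The following facts are standard. We include proofs because our maps need not be invertible.

**Lemma 6.1.** *(a) Suppose that a real matrix $A$ has an eigenvalue of modulus greater than $\beta>0$. There is an $\epsilon>0$ with the following property. If $F$ is $C^1$ on a ball $\Omega$ and $\|F'-A\|\le\epsilon$, then the points whose orbits stay in $\Omega$ and are $O(\beta^k)$ form a null set.*

*(b) Let $A$ range over a compact set of real matrices, each having an eigenvalue with positive real part. There are $\epsilon,c,C>0$ with the following property. If $0<h\le\epsilon$, $F$ is $C^1$ on a ball $\Omega$ of radius at most $1$, and $\|F'-I-hA\|\le\epsilon h$, then the points that stay in $\Omega$ for $N$ steps have measure at most $Ce^{-chN}$.*

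*Proof.* In (a), let $E\ne0$ be the spectral subspace for the moduli greater than $\beta$, and let $E'$ be the complementary one. Choose norms in which $A$ stretches $E$ by at least $\beta+3c$ and $E'$ by at most $\beta+c$. Write the difference of two orbits as $\xi+\xi'\in E\oplus E'$. For small $\epsilon$, the inequality $\|\xi\|\ge\|\xi'\|$ is preserved, and while it holds $\|\xi\|$ is multiplied by at least $\beta+c$ at each step. So each translate of $E$ contains at most one point of the set. Apply Fubini's theorem.

In (b), a finite covering reduces the claim to a single $A$. Let $E$ be the spectral subspace for the positive real parts. Choose inner products with $\langle A\xi,\xi\rangle\ge4c\|\xi\|^2$ on $E$ and $\langle A\xi',\xi'\rangle\le c\|\xi'\|^2$ on $E'$. The same inequality is preserved, now with growth factor at least $1+2ch$. The set therefore meets each translate of $E$ in a set of diameter at most $Ce^{-chN}$, and Fubini's theorem applies again. □

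**Lemma 6.2.** *Let $T$ be analytic near a fixed point $z^*$, and suppose that every eigenvalue of $T'(z^*)$ equals $1$ or has modulus less than $1$. Then there are a locally invariant $C^4$ manifold $\mathcal C$, tangent at $z^*$ to the generalized eigenspace for $1$, a neighborhood $U$ of $z^*$, a $C^1$ submersion $\pi:U\to\mathcal C$, and $\lambda<1$ with the following properties.*

* *For each orbit $z^k$ in $U$, the sequence $\pi(z^k)$ is an orbit and $\|z^k-\pi(z^k)\|=O(\lambda^k)$.*
* *Every fixed point in $U$ lies in $\mathcal C$, and the vectors fixed by $T'$ there are tangent to $\mathcal C$.*

*Proof.* The existence of $\mathcal C$ is the center manifold theorem for maps [16, Section 2]. Choose coordinates $(v,s)$ with $\mathcal C=\{s=0\}$ and a block diagonal linear part. Use adapted norms and cut off the nonlinear part. We obtain a globally defined map that preserves $\{s=0\}$ and has bounded second derivatives, and for which $\|\partial s'/\partial s\|\le\lambda<1$. Its restriction $F$ to $\{s=0\}$ is a diffeomorphism. The derivatives of the map and of $F^{-1}$ have norm at most $1+\epsilon$, with $\epsilon$ as small as we wish. The assertions about fixed points follow from the contraction in $s$.

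Let $(v_k,s_k)$ be the $k$th iterate, as a function of the initial point. Locally uniformly, $\|s_k\|=O(\lambda^k)$, and the first derivative of $s_k$ is $O(k\lambda^k(1+\epsilon)^k)$. The same bounds hold for $v_{k+1}-F(v_k)$. The first two derivatives of $F^{-k}$ are $O(k(1+\epsilon)^{2k})$.

For small $\epsilon$, the maps $F^{-k}(v_k)$ therefore converge in $C^1$ to a map $\pi$. It satisfies $\pi\circ T=F\circ\pi$ and $\pi(v,s)=v+O(\|s\|)$, which gives the remaining assertions. □
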